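# Minimax Energy Extraction from Passive Linear Systems of Unknown Order with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy can be extracted with certainty from a passive linear time-invariant system that is known only through finitely many noisy input-output samples. The order is unknown. The recorded inputs are exact and span the input space, the outputs are known up to a compact convex set, and initial states and past disturbances obey known energy bounds. Without amplitude constraints or future disturbances, the best guarantee of any controller over arbitrarily long horizons equals the smallest available storage consistent with the data. This number is the value of one finite convex program, which is semidefinite for box or ellipsoidal noise. Its dual yields explicit open-loop inputs that come arbitrarily close to it, so neither feedback nor adaptation improves the worst case. The result allows unactuated ports. It extends to harvesting from measured white excitation and, on finite horizons, to input constraints. If the order is instead known to be at most one, computing the guarantee for a multiport is NP-hard.

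## I. Introduction

Data-driven control replaces a model with measured trajectories [1], [2]. Its guarantees still rest on prior knowledge, usually a bound on the order or lag. With such a bound, predictive control is practically stable for sufficiently small noise [3], and quadratic stabilizability can be decided under quadratic noise bounds [4]. With state measurements, one can minimize upper bounds on the worst-case cost [5]. For physical plants, however, the order is often doubtful, whereas passivity is known in advance.

Much of the work on passivity and data aims at verifying this property [6], [7]. Pan, Molodchyk, Itani, and Faulwasser [8] instead use it as a prior. Building on energy-optimal control [9], they put the supply rate $u^\top y$ into the objective of a data-driven predictive controller and show that passivity makes the problem convex. Their guarantees require exact, persistently exciting data and an order bound, and they leave the noisy case open. Behind that case lies a basic question. For a known system, the extractable energy is the available storage [10], [11]. What is its counterpart for a system known only through noisy data, and which controller obtains it?

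Finite-dimensional min-max energy problems with prescribed uncertainty sets are solved for wave energy converters in [12], [13]. Their convex-concave structure also underlies minimax prediction [14]. For quantum systems, [15] derives semidefinite lower bounds on extractable work, which are not tight in general. Exact results in minimax adaptive control are available for special classes, such as fully actuated systems with measured state [16] and finite model sets [17]. Interpolation theory gives order-free tests for model validation [18], Gram-matrix conditions for linear operators [19], and consistency conditions for measured states [20], [21]. We use these interpolation ideas, together with the classical isometry-extension argument [22], with states that are never measured.

We answer the question above for passive linear time-invariant (LTI) plants of arbitrary finite order. We assume exact recorded inputs that span the input space, compact convex output uncertainty, and energy bounds on initial states and past disturbances. There are three contributions.

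i) We characterize the data of passive plants by a linear matrix inequality (LMI) that is jointly linear in the true outputs and the Gram matrix of the hidden states.

ii) Without amplitude constraints or future disturbances, we solve the minimax energy problem over all controllers and all horizons by one finite convex program. Its primal gives a least favourable plant, and its dual gives inputs arbitrarily close to optimal.

iii) We derive the optimal guarantee for harvesting from measured white excitation, and an exact finite-horizon min-max controller under input constraints.

The main step is ii). Convex-concave structure alone gives a saddle point for each fixed horizon. We show that the problem with unbounded horizon and unbounded order reduces, without loss, to matrices whose size depends only on the data length. To our knowledge, no such reduction was known.

Section II states the problem, and Section III contains the results and proofs. Section IV solves an example exactly, and Section V concludes.

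## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\langle M_1,M_2\rangle=\operatorname{tr}(M_1^\top M_2)$, and $\operatorname{symm}(M)=(M+M^\top)/2$.

Hold the input of a passive continuous-time LTI system constant on intervals of length $T_s$, and average its output over them. The sampled system is passive, and its storage is the physical one divided by $T_s$ [23], [8]. We therefore work in discrete time. The kernel of a quadratic storage function is invariant and unobservable. After factoring it out and changing coordinates, the storage is $\frac12|x|^2$.

Accordingly, a *passive plant* is a quadruple $(A,B,C,D)$ of any finite order, with $m$ inputs and $m$ outputs, such that

$$
|Ax+Bu|^2\le |x|^2+2u^\top(Cx+Du)\qquad\text{for all }x,u. \tag{1}
$$

The *record* consists of $T$ samples, $k=0,\dots,T-1$, generated by

$$
\begin{aligned}
z_k&=Ax_k+Bu_k, & y_k&=Cx_k+Du_k,\\
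x_{k+1}&=\sigma_kz_k+w_{k+1}, & x_0&=w_0 .
\end{aligned} \tag{2}
$$

The numbers $\sigma_k\in\{0,1\}$ are known. If $\sigma_k=1$, the experiment continues and $w_{k+1}$ is a disturbance. If $\sigma_k=0$, a new experiment starts from $w_{k+1}$. The present state is $x_T$.

Let $U=[u_0\ \cdots\ u_{T-1}]$, and define $Y$, $X$, $Z$ in the same way. We know $U$, a set $\mathcal Y$, and bounds $\varepsilon_k\ge0$ such that

$$
Y\in\mathcal Y,\qquad \tfrac12|w_k|^2\le\varepsilon_k,\quad k=0,\dots,T. \tag{3}
$$

For example, $\mathcal Y$ may be a box or an ellipsoid around the measured outputs.

**Definition 1 (Explanation).** An explanation $\Sigma$ is a passive plant together with vectors $w_k$ for which (2) and (3) hold. The set of explanations is $\mathcal C$.

The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal Y$ is compact and convex, $\operatorname{rank}U=m$, and the true system belongs to $\mathcal C$.

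From time $T$ on, the plant evolves from $x_T$ without disturbances. We split the ports as $u=(u_a,u_b)$ and $y=(y_a,y_b)$, and split the rows of $U$ and $Y$ accordingly. A future input is *admissible* if $u_b=0$. Thus energy may have entered through any port, but it can leave only through the actuated ports $a$. The group $b$ may be empty.

The energy extracted in $N$ steps and the available storage are

$$
\mathcal E_N(u,\Sigma)=-\sum_{k=T}^{T+N-1}u_k^\top y_k,\qquad
S_a(\Sigma)=\sup_{N,\ u\text{ admissible}}\mathcal E_N(u,\Sigma).
$$

**Definition 2 (Guaranteed energy).** The guaranteed energy is

$$
\mathcal E_{\rm g}=\sup_{N,\pi}\ \inf_{\Sigma\in\mathcal C}\ \mathcal E_N(\pi,\Sigma).
$$

Here $\pi$ ranges over all rules, including nonlinear and adaptive ones, that choose admissible inputs from the record and the outputs observed since.

**Lemma 1 (Uniform bounds).** There is a constant $\kappa$, computable from the record, such that every explanation satisfies $\|A\|\le1$ and $\|B\|,\|C\|,\|D\|\le\kappa$, and all vectors $x_k,z_k$ in (2) have norm at most $\kappa$.

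*Proof.* The inequalities $|z_k|^2\le|x_k|^2+2u_k^\top y_k$ and $|x_{k+1}|\le|z_k|+\sqrt{2\varepsilon_{k+1}}$ bound the vectors by induction. In (1), take in turn $u=0$, $x=0$, and $x=-C^\top u$. This gives $\|A\|\le1$, $\|B\|^2\le2\|D\|$, and $\|C\|^2\le2\|D\|$. Finally, $D=(Y-CX)U^\dagger$ gives $\|D\|\le c_1+c_2\sqrt{\|D\|}$, with $c_1,c_2$ determined by the record. ∎

## III. Minimax Energy Extraction

Let $\mathcal I=\{k:\varepsilon_k>0\}$, so that $w_k=0$ for $k\notin\mathcal I$. Collect $z_0,\dots,z_{T-1}$ and the $w_k$ with $k\in\mathcal I$ as the columns of a matrix $\mathsf X$. It has $q\le2T+1$ columns. The second line of (2) defines known zero-one matrices $E_-,E_+,E_*$ and unit vectors $e_k$ with

$$
X=\mathsf XE_-,\qquad Z=\mathsf XE_+,\qquad x_T=\mathsf XE_*,\qquad w_k=\mathsf Xe_k .
$$

The number of rows of $\mathsf X$ is unknown, but its Gram matrix $P=\mathsf X^\top\mathsf X$ is always $q\times q$. Define

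$$
\mathcal D(P,Y)=U^\top Y+Y^\top U+E_-^\top PE_--E_+^\top PE_+ .
$$

Let the columns of $N_b$ form a basis of $\mathcal N=\ker U_b$, where $\mathcal N=\mathbb R^T$ if all ports are actuated. Consider the convex program

$$
\begin{aligned}
\mathcal E^\star=\min_{P,P_a,Y}\quad&\tfrac12\operatorname{tr}(E_*^\top P_aE_*)\\
\text{s.t.}\quad&0\preceq P_a\preceq P,\qquad Y\in\mathcal Y,\\
&e_k^\top Pe_k\le2\varepsilon_k,\quad k\in\mathcal I,\\
&\mathcal D(P,Y)\succeq0,\qquad N_b^\top\mathcal D(P_a,Y)N_b\succeq0 .
\end{aligned} \tag{4}
$$

It is a semidefinite program whenever $\mathcal Y$ is described by LMIs. The matrix $P$ represents the stored energy, and $P_a$ bounds the part that the actuated ports can reach. If all ports are actuated, one may take $P_a=P$.

We will prove that $\mathcal E_{\rm g}=\mathcal E^\star$. Sections III-A and III-B hold for any matrix $E_*$ with $q$ rows, which is used in Section III-D.

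### A. A fundamental lemma without an order bound

Call a linear map $(x,u)\mapsto(\xi,y)$ *balanced* if $|\xi|^2=|x|^2+2u^\top y$ identically. A balanced map without ports is an isometry.

**Lemma 2 (Adding ports).** Let $\mathcal G$ be a linear space of tuples $(x,u,v,\xi,y,\eta)$ satisfying

$$
|\xi|^2=|x|^2+2u^\top y+2v^\top\eta,
$$

on which $v$ takes every value. Let $\Phi_0$ be a balanced map with $\Phi_0(x,u)=(\xi,y)$ for all tuples in $\mathcal G$ with $v=0$. Then there is a balanced map $(x,u,v)\mapsto(\xi,y,\eta)$ whose graph contains $\mathcal G$ and for which $(\xi,y)=\Phi_0(x,u)$ whenever $v=0$.

*Proof.* On $\mathcal G$, the difference $(\xi,y)-\Phi_0(x,u)$ vanishes when $v=0$. It therefore equals $Mv$ for some matrix $M$. Define $(\xi,y)=\Phi_0(x,u)+Mv$ for all $(x,u,v)$.

The quadratic form $|\xi|^2-|x|^2-2u^\top y$ then vanishes when $v=0$. Hence it equals $2v^\top\hat\eta$ for a linear function $\hat\eta$ of $(x,u,v)$.

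On $\mathcal G$, the residual $\rho=\eta-\hat\eta$ satisfies $v^\top\rho=0$. Polarization gives $v_1^\top\rho_2+v_2^\top\rho_1=0$ for any two tuples. Since $v_2$ is arbitrary, $v_1=0$ implies $\rho_1=0$. Thus $\rho=M'v$, and $M'$ is skew-symmetric. Defining $\eta=\hat\eta+M'v$ completes the map. ∎

**Proposition 1 (Realization).** Let $P\succeq0$ and $Y\in\mathbb R^{m\times T}$.

i) Some passive plant and vectors $w_k$, vanishing for $k\notin\mathcal I$, produce in (2) the outputs $Y$ and the Gram matrix $P$ if and only if $\mathcal D(P,Y)\succeq0$.

ii) Suppose that $\mathcal D(P,Y)\succeq0$, $0\preceq P_a\preceq P$, and $N_b^\top\mathcal D(P_a,Y)N_b\succeq0$. Then the plant can be chosen of order $2q$, with a matrix $\Pi$ such that $\Pi\mathsf X=P_a^{1/2}$ and

$$
|\Pi(Ax+Bu)|^2\le|\Pi x|^2+2u^\top(Cx+Du)\qquad\text{whenever }u_b=0. \tag{5}
$$

*Proof.* Necessity in i) follows by applying (1) to $(Xg,Ug)$ for $g\in\mathbb R^T$. Sufficiency is the case $P_a=P$ of ii), which we now prove.

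Set $\mathsf X_1=P_a^{1/2}$ and $\mathsf X_2=(P-P_a)^{1/2}$. Stack them to obtain a matrix $\mathsf X$ with Gram matrix $P$. Put $X=\mathsf XE_-$ and $Z=\mathsf XE_+$, with blocks $X_1,X_2$ and $Z_1,Z_2$. Let $R_2=\mathcal D(P,Y)^{1/2}$, and choose a linear map $R_1:\mathcal N\to\mathbb R^T$ with $|R_1g|^2=g^\top\mathcal D(P_a,Y)g$. Then

$$
|Z_1g|^2+|R_1g|^2=|X_1g|^2+2(U_ag)^\top Y_ag,\qquad g\in\mathcal N, \tag{6}
$$

$$
|Zg|^2+|R_2g|^2=|Xg|^2+2(Ug)^\top Yg,\qquad g\in\mathbb R^T. \tag{7}
$$

*Actuated ports.* By (6), the assignment $X_1g\mapsto(Z_1g,R_1g)$ for $g\in\ker U$ is well defined and isometric. Extend it to an isometry $\mathbb R^q\to\mathbb R^{q+T}$. Since $U$ has full row rank, $U_ag$ takes every value on $\mathcal N$. Lemma 2 therefore gives a balanced map

$$
(x^1,u_a)\mapsto\big((z^1,r^1),y_a\big)
$$

that sends $(X_1g,U_ag)$ to $((Z_1g,R_1g),Y_ag)$ for all $g\in\mathcal N$.

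*Remaining state.* Subtracting (6) from (7) gives

$$
|Z_2g|^2+|R_2g|^2=|X_2g|^2+|R_1g|^2,\qquad g\in\mathcal N.
$$

Hence an orthogonal matrix $V$ maps $(X_2g,R_1g)$ to $(Z_2g,R_2g)$ for all $g\in\mathcal N$. Put $(z^2,r^2)=V(x^2,r^1)$. The resulting cascade

$$
\big((x^1,x^2),u_a\big)\mapsto\big((z^1,z^2,r^2),y_a\big)
$$

is balanced, and it sends $(Xg,U_ag)$ to $((Zg,R_2g),Y_ag)$ for $g\in\mathcal N$.

*Unactuated ports.* Apply Lemma 2 again, using (7) and $v=u_b$. We obtain a balanced map

$$
(x,u)\mapsto\big((Ax+Bu,\ C_rx+D_ru),\ Cx+Du\big) \tag{8}
$$

with $Z=AX+BU$ and $Y=CX+DU$. Dropping the term $|C_rx+D_ru|^2$ from its balance gives (1). With $w_k=\mathsf Xe_k$ for $k\in\mathcal I$, the recursion (2) reproduces $X$, $Z$, and $Y$.

For $u_b=0$, the components $z^1$ and $y_a$ are those of the first step. Its balance gives (5) with $\Pi x=x^1$. ∎

### B. Inputs from the dual program

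For a symmetric $T\times T$ matrix $\Lambda$, let $\Delta(\Lambda)=E_+\Lambda E_+^\top-E_-\Lambda E_-^\top$.

**Definition 3 (Certificate).** A certificate consists of $T\times T$ matrices $\Lambda,\Gamma\succeq0$ and numbers $\lambda_k\ge0$, $k\in\mathcal I$, such that $U_b\Lambda=0$ and

$$
\Omega:=\Delta(\Gamma)+\sum_k\lambda_ke_ke_k^\top\succeq0,\qquad
E_*E_*^\top+\Delta(\Lambda)+\Omega\succeq0. \tag{9}
$$

Its *value* is

$$
\gamma=-\max_{Y\in\mathcal Y}\langle\Lambda+\Gamma,U^\top Y\rangle-\sum_k\lambda_k\varepsilon_k .
$$

**Lemma 3 (No duality gap).** The minimum in (4) is attained. For every $\delta>0$ there is a certificate with $\gamma\ge\mathcal E^\star-\delta$.

*Proof.* The true system gives a feasible point with $P_a=P$. For $\tau\ge0$, relax the last two lines of (4) by $\tau$ and $\tau I$, respectively, and call the optimal value $p_\tau$.

Every $P\succeq0$ is a Gram matrix, so the induction in Lemma 1 bounds its diagonal on the relaxed feasible set. These sets are thus compact and nested. Hence $p_0$ is attained, and $p_\tau\to p_0$ as $\tau\downarrow0$.

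For $\tau>0$, the relaxed constraints hold strictly at a point of the convex domain $\{0\preceq P_a\preceq P,\ Y\in\mathcal Y\}$. Lagrange duality under Slater's condition [24, Sec. 8.6] gives multipliers whose relaxed Lagrangian has infimum $p_\tau$ on this domain. Write them as $\lambda_k/2$, $\Gamma/2$, $\Lambda_0/2$, and put $\Lambda=N_b\Lambda_0N_b^\top$. The unrelaxed Lagrangian is at least as large, and it equals

$$
\tfrac12\langle P_a,E_*E_*^\top+\Delta(\Lambda)+\Omega\rangle+\tfrac12\langle P-P_a,\Omega\rangle-\langle\Lambda+\Gamma,U^\top Y\rangle-\sum_k\lambda_k\varepsilon_k .
$$

Since it is bounded below, (9) holds. Its infimum is then $\gamma$, so $\gamma\ge p_\tau$. Take $\tau$ small. ∎

We now turn a certificate into an input of infinite duration. Factor $\Lambda=LL^\top$ with $L$ of full column rank, and let $M=[E_+L\ \ E_*\ \ \Omega^{1/2}]$. By (9), $(E_-L)(E_-L)^\top\preceq MM^\top$. Hence $K=M^\dagger E_-L$ satisfies $MK=E_-L$ and $\|K\|\le1$, as in Douglas' lemma [25]. Splitting $K$ into row blocks $F$, $f^\top$, $H$ gives

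$$
E_-L=E_+LF+E_*f^\top+\Omega^{1/2}H. \tag{10}
$$

Define

$$
\mathbf u_j=UL(F^\top)^jf,\qquad j\ge0. \tag{11}
$$

If $\Lambda=0$, these factors are empty and $\mathbf u_j=0$. The input is admissible because $U_bL=0$.

**Proposition 2 (Certified input).** The matrix $F$ is Schur stable. For any explanation, let $\mathbf y_j$ be the output of its plant started at $\mathsf XE_*$ and driven by (11), column by column. Then

$$
-\sum_{j\ge0}\langle\mathbf u_j,\mathbf y_j\rangle\ge\gamma .
$$

*Proof.* We embed the trajectory in a family of trajectories of the same plant whose total supply is determined by the record.

*Stability.* Suppose that $Fv=\mu v$ with $v\ne0$ complex and $|\mu|\ge1$. Since $\|K\|\le1$, we have $f^\top v=0$ and $Hv=0$. By (10), $g=Lv$ satisfies $E_-g=\mu E_+g$. The rows belonging to the $z_k$ read

$$
0=\mu g_{T-1},\qquad \sigma_kg_{k+1}=\mu g_k\quad(k<T-1).
$$

Thus $g=0$, which contradicts the full column rank of $L$.

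*The family.* Let $\Theta_0=[f\ \ H^\top\ \ (I-K^\top K)^{1/2}]$ and $\Theta_j=(F^\top)^j\Theta_0$. Since $\Theta_0\Theta_0^\top=I-F^\top F$, telescoping gives

$$
\sum_{j\ge0}\Theta_j\Theta_j^\top=I. \tag{12}
$$

Consider the matrix-valued trajectory

$$
\begin{aligned}
\hat X_0&=\mathsf X[E_*\ \ \Omega^{1/2}\ \ 0], & \hat U_j&=UL\Theta_j,\\
\hat X_{j+1}&=A\hat X_j+B\hat U_j, & \hat Y_j&=C\hat X_j+D\hat U_j .
\end{aligned}
$$

Its first block of columns is the trajectory in the statement. The states are bounded because $\|A\|\le1$ and $\hat U_j$ is summable. All series below therefore converge absolutely.

*Total supply.* Put $\Xi=\sum_j\hat X_j\Theta_j^\top$. Separate the term $j=0$, and use $\Theta_{j+1}^\top=\Theta_j^\top F$ and (12). This gives

$$
\Xi=\mathsf X(E_*f^\top+\Omega^{1/2}H)+(A\Xi+BUL)F .
$$

Multiplying (10) by $\mathsf X$ and using $Z=AX+BU$ shows that $XL$ solves the same equation. Hence $\Xi-XL=A^j(\Xi-XL)F^j$ for all $j$, and so $\Xi=XL$. It follows that

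$$
\sum_j\hat Y_j\Theta_j^\top=CXL+DUL=YL,
$$

and therefore

$$
\sum_j\langle\hat U_j,\hat Y_j\rangle=\langle UL,YL\rangle=\langle\Lambda,U^\top Y\rangle. \tag{13}
$$

*The other columns.* By (1), the supply of any trajectory is at least minus its initial storage. The columns outside the first block have total initial storage $\frac12\langle P,\Omega\rangle$, where $P=\mathsf X^\top\mathsf X$. From $\langle\Gamma,\mathcal D(P,Y)\rangle\ge0$ and (3),

$$
\tfrac12\langle P,\Omega\rangle\le\langle\Gamma,U^\top Y\rangle+\sum_k\lambda_k\varepsilon_k .
$$

Removing these columns from (13) yields

$$
\sum_j\langle\mathbf u_j,\mathbf y_j\rangle\le\langle\Lambda+\Gamma,U^\top Y\rangle+\sum_k\lambda_k\varepsilon_k\le-\gamma .
$$

∎

### C. The guaranteed energy

**Theorem 1 (Minimax energy extraction).** Let Assumption 1 hold, and let $\mathcal E^\star$ be the value of (4) with $\mathsf XE_*=x_T$.

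i) There is an explanation $\Sigma^\star$ of order at most $4T+2$ from which no admissible input extracts more than $\mathcal E^\star$.

ii) For every $\delta>0$, there is an input $u_{T+j}=\mathbf u_j$ of the form (11) with $\lim_{N\to\infty}\mathcal E_N(u,\Sigma)\ge\mathcal E^\star-\delta$ for every $\Sigma\in\mathcal C$. The convergence is exponential and uniform over $\mathcal C$.

iii) Consequently,

$$
\mathcal E_{\rm g}=\min_{\Sigma\in\mathcal C}S_a(\Sigma)=\mathcal E^\star .
$$

iv) The value $\mathcal E_{\rm g}$ does not change if $\mathcal C$ is restricted to plants obtained by sampling passive continuous-time systems as in Section II.

*Proof.* i) Apply Proposition 1 to a minimizer of (4). Summing (5) gives $\mathcal E_N(u,\Sigma^\star)\le\frac12|\Pi x_T|^2=\mathcal E^\star$ for every $N$ and every admissible $u$.

ii) Lemma 3 and Proposition 2 give the bound. The input decays exponentially, so by Lemma 1 the outputs are bounded uniformly in time and over $\mathcal C$. The tail of the supply is therefore uniformly exponentially small.

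iii) Truncating the inputs from ii) gives $\mathcal E^\star\le\mathcal E_{\rm g}$. On each explanation, any controller generates some admissible input sequence. Hence $\mathcal E_{\rm g}\le\inf_{\mathcal C}S_a\le S_a(\Sigma^\star)\le\mathcal E^\star$.

iv) Restricting $\mathcal C$ cannot decrease $\mathcal E_{\rm g}$. For the converse, fix $N$. We construct a sampled plant that behaves like $\Sigma^\star$ on the record and, for every input, during the next $N$ steps. The construction is a finite orthogonal dilation in the manner of [26].

Since (8) is balanced,

$$
A^\top A+C_r^\top C_r=I,\qquad C=B^\top A+D_r^\top C_r,\qquad D+D^\top=B^\top B+D_r^\top D_r .
$$

Let $\ell=T+N$, and append registers $s_1,\dots,s_\ell\in\mathbb R^T$ to the state. The map

$$
(x,s_1,\dots,s_{\ell-1},0)\mapsto(Ax,C_rx,s_1,\dots,s_{\ell-1})
$$

is an isometry on a proper subspace. Extend it to an orthogonal matrix $\tilde A$ with determinant one, and let $\tilde Bu=(Bu,D_ru,0,\dots,0)$.

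The plant $(\tilde A,\tilde B,\tilde B^\top\tilde A,D)$ satisfies (1) with equality. Use the vectors $(w_k,0)$ in (2). The last register is then zero at all times $k<\ell$, so the outputs at these times equal those of $\Sigma^\star$.

It remains to obtain this plant by sampling. Choose a real skew-symmetric $A_c$ with $e^{A_cT_s}=\tilde A$ and $\|A_c\|\le\pi/T_s$. Then $\int_0^{T_s}e^{A_ct}\,dt$ is invertible, so some $B_c$ is sampled to $\tilde B$.

For skew-symmetric $D_c$, the system $(A_c,B_c,T_sB_c^\top,D_c)$ is lossless with storage $\frac{T_s}2|x|^2$. Its sampled version satisfies (1) with equality. This forces its output matrix to be $\tilde B^\top\tilde A$ and its feedthrough to have the same symmetric part as $D$. Since $D_c$ enters the feedthrough additively, it can be chosen to match the skew part. ∎

Thus, if every explanation holds a certain amount of available energy, a single open-loop input extracts nearly that amount from all of them. The guarantee can be zero, for instance when the bounds $\varepsilon_k$ are loose. In that case no controller can promise more. With increasingly informative data, the model-based optimum is recovered.

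**Corollary 1 (Consistency).** Fix a passive plant and an undisturbed experiment from rest that ends at the present state. Precede it by $m$ undisturbed experiments from rest of length $\ell$, each applying a unit pulse at one port, and take all $\varepsilon_k=0$. If $\ell\to\infty$ and the diameter of $\mathcal Y$ tends to zero, then $\mathcal E^\star$ tends to the true available storage.

*Proof.* By Theorem 1, $\mathcal E^\star$ is at most the true available storage. Fix a finite input that comes within $\delta$ of the latter. The energy it extracts is a fixed linear function of finitely many Markov parameters. For large $\ell$ these are entries of $Y$, so they converge to the true ones uniformly over $\mathcal C$. Let $\delta\to0$. ∎

Leaving the order free is what makes the problem convex.

**Proposition 3 (Known order).** Restrict $\mathcal C$ to plants of order at most one, and let $m$ be part of the problem data. Then deciding whether $\mathcal E_{\rm g}=0$ is NP-hard, even if $\mathcal Y$ is a box, all $\varepsilon_k$ vanish, and all ports are actuated.

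*Proof.* Given a vector $c$ of $m$ positive integers, it is NP-complete to decide whether $s^\top c=0$ for some $s\in\{\pm1\}^m$ [27].

Take unit-pulse experiments of length two at each port. Let the box $\mathcal Y$ express $D=mI$, $(CB)_{ii}=1$, and $|(CB)_{ij}|\le1$. End the record with one sample from rest, with input $c$ and output $mc$, so that $x_T=Bc$.

A rank-one matrix $CB$ with these properties equals $ss^\top$ for some $s\in\{\pm1\}^m$. Every $s$ occurs, because $(0,s^\top,s,mI)$ satisfies (1).

If $s^\top c=0$ for some $s$, that plant has $x_T=0$, and so $\mathcal E_{\rm g}=0$. Otherwise $(s^\top c)^2\ge1$ for all $s$. The input $u_T=-\tau c$ then extracts at least $\tau-m\tau^2|c|^2$, which is positive for small $\tau>0$. ∎

### D. Harvesting from a measured excitation

Now let the unactuated ports be driven for $k\ge T$ by $u_{b,k}=d_k$. The $d_k$ are independent and identically distributed, with mean zero and covariance $I$. A controller chooses a square-integrable $u_{a,k}$ from the past, including the measured $d_j$ with $j<k$. We assume that $d_k$ is independent of this past. The *harvested power* is

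$$
\liminf_{N\to\infty}\ -\frac1N\sum_{k=T}^{T+N-1}\mathbb E\,u_{a,k}^\top y_{a,k}.
$$

For known models, causal harvesting limits are studied in [28].

Prepend to the record one fictitious sample from rest for each unactuated port, with a unit input at that port and output entries confined to $[-\kappa,\kappa]$. By Lemma 1, this excludes no explanation. Let $E_*$ select the vectors $z_k$ of these samples. Then $\mathsf XE_*=B_b$, the block of $B$ that multiplies $u_b$.

**Theorem 2 (Minimax harvesting).** In this setting and under Assumption 1, the supremum over controllers of the worst-case harvested power equals the value $\mathcal E^\star$ of (4) for the extended record. It is approached by the stable linear filters

$$
(u_{a,k},0)=\sum_{j=0}^{k-T-1}\mathbf u_j\,d_{k-1-j},
$$

with $\mathbf u_j$ from (11).

*Proof.* Under this filter, superposition and the independence of the $d_j$ give

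$$
\mathbb E\,u_{a,k}^\top y_{a,k}=\sum_{j<k-T}\langle\mathbf u_j,\mathbf y_j\rangle .
$$

The free response and the feedthrough of $d_k$ contribute zero to this expectation. By Proposition 2 and Lemma 3, the filters therefore guarantee powers arbitrarily close to $\mathcal E^\star$.

Conversely, apply Proposition 1 to a minimizer of (4). For this plant and any controller, (5) and independence yield

$$
\mathbb E|\Pi x_{k+1}|^2\le\mathbb E|\Pi x_k|^2+2\,\mathbb E\,u_{a,k}^\top y_{a,k}+\|\Pi B_b\|_F^2 .
$$

Here $\|\Pi B_b\|_F^2=\operatorname{tr}(E_*^\top P_aE_*)=2\mathcal E^\star$. Summing over $k$ and dividing by $2N$ bounds the harvested power by $\mathcal E^\star$. ∎

### E. Input constraints and closed-loop guarantees

We return to the undisturbed future. Let $\mathbb U$ be a bounded polytope of admissible inputs containing zero, and write $\mathbb U^N=\{u:Gu\le b\}$. For $R\succ0$, consider

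$$
J_N=\sum_{k=T}^{T+N-1}\big(u_k^\top y_k+u_k^\top Ru_k\big).
$$

The stacked outputs are $\mathcal Tu+h$, where $\mathcal T$ is the block Toeplitz matrix of Markov parameters and $h$ is the free response from $x_T$. Let $\mathcal K_N$ be the set of pairs $(\mathcal T,h)$ that arise from explanations.

To describe $\mathcal K_N$, extend the record by $N$ undisturbed samples from $x_T$ with zero input. Then add $m$ undisturbed unit-pulse experiments of length $N$ from rest. The new outputs are the entries of $h$ and $\mathcal T$, and we leave them free.

By Proposition 1 i), $\mathcal K_N$ is exactly the projection of the feasible set of (4) for this record, with $P_a=P$. That feasible set is closed and convex, and it is bounded by Lemma 1. Hence $\mathcal K_N$ is compact and convex. Consider

$$
\begin{aligned}
V_0=\max_{\mathcal T,h,\nu,\beta}\quad&-\beta-b^\top\nu\\
\text{s.t.}\quad&(\mathcal T,h)\in\mathcal K_N,\qquad\nu\ge0,\\
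&\begin{bmatrix}\operatorname{symm}(\mathcal T)+I_N\otimes R&\frac12(h+G^\top\nu)\\ \frac12(h+G^\top\nu)^\top&\beta\end{bmatrix}\succeq0 .
\end{aligned} \tag{14}
$$

In receding-horizon operation, each new measurement supplies a closed convex set containing $y_k$. At time $T+t$, the controller minimizes the worst case of $J_{t+N}$ over its next $N$ inputs in $\mathbb U$. The worst case is taken over the explanations compatible with all measurements so far, and the first input is applied. This is a problem of the same type, with $t$ inputs fixed and additional convex constraints on $(\mathcal T,h)$.

**Theorem 3 (Exact min-max predictive control).** Let Assumption 1 hold.

i) We have $V_0=\min_{u\in\mathbb U^N}\max_{\Sigma\in\mathcal C}J_N$. The minimax input is the unique minimizer of the convex quadratic program $\min_{u\in\mathbb U^N}J_N$ for any pair $(\mathcal T,h)$ that is optimal in (14).

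ii) The receding-horizon problem is always feasible, and the applied input is square-summable. If the true $A$ is Schur stable, then $y_k\to0$ and the closed-loop cost satisfies $\limsup_{t\to\infty}J_t\le V_0$.

*Proof.* i) The cost is affine in $(\mathcal T,h)$. It is strictly convex in $u$, because passivity gives $\operatorname{symm}(\mathcal T)\succeq0$, as used in [6], [8]. A continuous convex-concave function on a product of compact convex sets has a saddle point [29].

Quadratic programming duality and a Schur complement turn the max-min problem into (14). Every max-min solution forms a saddle point with every min-max solution. Strict convexity then identifies the input.

ii) The zero input is feasible. Let $V_t$ be the optimal value at time $T+t$. Appending a zero input to the previous plan adds no cost, and new measurements only remove explanations. Hence $V_{t+1}\le V_t$.

The true system is never removed. Its cost along the applied inputs, followed by the current plan, is therefore at most $V_0$. Applying (1) to the whole of this trajectory, and then to its planned part, gives

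$$
\sum_{k=T}^{T+t-1}u_k^\top Ru_k\le V_0+\tfrac12|x_T|^2,\qquad J_t\le V_0+\tfrac12|x_{T+t}|^2 .
$$

The first inequality proves square-summability. If $A$ is Schur stable, then $x_k\to0$ and $y_k\to0$, and the second inequality gives the cost bound. ∎

**Remark 1 (Output penalty).** The cost in [8] contains a term $y^\top Qy$. If all ports are actuated and an analog loop $u=v-Qy$ is closed around the continuous-time plant, then $v^\top y=u^\top y+y^\top Qy$. The damped plant is passive for $Q\succeq0$. It is asymptotically stable if $Q\succ0$ and the original plant is observable. Applied to data from the damped plant, our results give guarantees for this cost. Their optimality then refers to all passive plants from $v$ to $y$, which is a larger class than the damped ones.

## IV. Example

A one-port starts at rest and receives the inputs $U=[1\ \ 0]$ without disturbances. The measured outputs are $22$ and $43$, each with error at most one. Thus $\mathcal Y=[21,23]\times[42,44]$, $\mathsf X=[z_0\ \ z_1]$, and

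$$
E_+=I,\qquad E_-=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad E_*=\begin{bmatrix}0\\1\end{bmatrix}.
$$

The point

$$
Y=[23\ \ 42],\qquad P=P_a=\frac98\begin{bmatrix}36&30\\30&25\end{bmatrix},\qquad\text{with}\quad \mathcal D(P,Y)=\frac{11}8\begin{bmatrix}4&6\\6&9\end{bmatrix},
$$

is feasible in (4) and has objective $225/16$. A certificate is given by $\Gamma=0$ and

$$
\Lambda=\frac5{16}\begin{bmatrix}9&-6\\-6&4\end{bmatrix},\qquad\text{with}\quad E_*E_*^\top+\Delta(\Lambda)=\frac1{16}\begin{bmatrix}25&-30\\-30&36\end{bmatrix}.
$$

Its value is $\min_{\mathcal Y}(30y_1-45y_0)/16=225/16$. Hence $\mathcal E_{\rm g}=225/16\approx14.06$.

With $L=\frac{\sqrt5}4[3\ \ {-2}]^\top$, equation (10) gives $F=-2/3$ and $f=-\sqrt5/3$. The input (11) is

$$
u_{2+j}=-\tfrac54\big(-\tfrac23\big)^j .
$$

Two noisy samples thus suffice to recover more than 61% of the supplied energy from every consistent passive plant, whatever its order. A least favourable plant has $A=5/6$ and pulse response $23,42,35,\dots$

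For comparison, the passive model $x_{k+1}=x_k+u_k$, $y_k=43x_k+22u_k$ fits the measurements exactly. On this model, applying $u=-1/N$ for $N$ steps extracts $21.5-1/(2N)$, which is optimal in the limit. On the least favourable plant, the same input extracts at most $\frac1N\sum_{j\ge0}35(5/6)^j=210/N$. Optimizing a fitted passive model can therefore lose all of the guaranteed energy.

## V. Conclusions

Under Assumption 1, passivity can replace the order bound and persistency of excitation in energy-optimal control of LTI systems. Without amplitude constraints or future disturbances, the guaranteed energy is the smallest available storage consistent with the record. One finite convex program computes it, and explicit open-loop inputs approach it. The same program gives the optimal guarantee for harvesting from measured white excitation.

Input constraints were treated on finite horizons only, and the receding-horizon problem grows with the measurement history. Output constraints, exact treatment of errors in the recorded inputs, and nonlinear plants remain open.
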